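\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

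\begin{document}

\begin{center}
\Large\bf $\ell_1^2-\eta\ell_2^2$ regularization with random weights:\\
few stationary points and global minimization\\ in polynomial time
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Error estimates for $\ell_1^2-\eta\ell_2^2$ regularization concern global minimizers, which are NP-hard to find, whereas the available algorithms reach only stationary points. We close this gap for $0<\eta<1$ when the columns of the operator and the regularization parameter are multiplied by independent random factors of relative size $\sigma$. No restricted isometry, sparsity or small-noise condition is needed. First, the expected number of stationary points is bounded in terms of $\eta$ and $\sigma$ alone, and their distribution is dominated by a multiple of that of a convex estimator. Second, the global minimum in $\R^n$ is found to relative accuracy $\varepsilon$, with high probability, from $e^{O(\eta/\sigma)}\poly(n,(1-\eta)^{-1},\log(1/\varepsilon))$ convex programs. This is polynomial even for $\sigma=1/\log n$, and the exponent has the optimal order under the randomized gap exponential time hypothesis. Third, the squares are essential: $\ell_1-\eta\ell_2$ regularization remains NP-hard under the same perturbation with constant $\sigma$. The method also minimizes any linearly perturbed weakly convex function on an $\ell_1$ ball with a dimension-free number of proximal steps.
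\end{quote}

\section{Introduction}

Let $A$ be a bounded linear operator from $\ell_2$ or $\R^n$ to a Hilbert space $Y$. We want to recover a sparse solution of
\begin{equation}
Ax=y
\end{equation}
from data with $\|y-y^\delta\|_Y\le\delta$. As an alternative to $\ell_1$ regularization \cite{DDD04}, Li and Ding \cite{LD25} proposed to minimize
\begin{equation}\label{J}
\cJ(x)=\tfrac12\|Ax-y^\delta\|_Y^2+\alpha\cR_\eta(x),\qquad
\cR_\eta(x)=\|x\|_1^2-\eta\|x\|_2^2 .
\end{equation}
For $0<\eta<1$ they proved that global minimizers are stable and, under a source condition, converge at the rate $O(\delta)$. For their algorithms they proved that limit points are stationary. Two questions remain. How many stationary points are there, and how good are they? Can the global minimizer be computed?

In the worst case there are exponentially many local minimizers and the problem is NP-hard (Proposition \ref{many} and Remark \ref{hardrem}). We show that a slight random rescaling removes both obstacles. Let $\xi_0,\xi_1,\dots$ be independent with the Laplace density $(2\sigma)^{-1}e^{-|t|/\sigma}$, where $0<\sigma\le1$. Put
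\begin{equation}\label{Jxi}
\cJ_\xi(x)=\tfrac12\|AD_\xi x-y^\delta\|_Y^2+\alpha_\xi\cR_\eta(x),\qquad
D_\xi=\diag(e^{-\xi_i})_{i\ge1},\quad \alpha_\xi=\alpha e^{\xi_0}.
\end{equation}
This is again a functional of the form \eqref{J}. In terms of the reconstruction $v=D_\xi x$, the operator and the data are unchanged and the penalty carries random weights. So \eqref{Jxi} can be read as a model of a typical instance, or as a choice of weights made by the user, as in the randomized Lasso \cite{MB10}.

\subsection{Some guarantees for non-convex sparse regularization}

The penalty $\ell_1-\eta\ell_2$ was studied in \cite{YLHX15,DH19}. Ouyang and Yates \cite{OY24} showed that minimizing it is NP-hard; for $\ell_p$ with $p<1$ see \cite{CGWY14}. For $\cR_\eta$, Yu and Huang \cite{YH26} obtained recovery guarantees for global minimizers under null space and restricted isometry conditions. For other non-convex penalties, Loh and Wainwright \cite{LW17} and Carlsson, Gerosa and Olsson \cite{CGO20} control stationary points. They require $A$ to be well conditioned on sparse vectors, which ill-posed problems typically violate.

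Studying an arbitrary instance after a small random perturbation is the smoothed analysis of Spielman and Teng \cite{ST04}. Beier and V\"ocking \cite{BV06} carried it out for binary problems with a linear objective, and Li and Singer \cite{LS18} for the Lasso path. Cortild and Cartis \cite{CC26} treat first- and second-order descent methods. The closest result on global minimization that we know is due to Kelner and Nikolova \cite{KN07}. They minimize quasi-concave functions of constant rank over integral polytopes in smoothed polynomial time. The concave term in \eqref{J} has full rank.

We use several existing ideas. The change of variables in Section \ref{sec3} is a Kac--Rice computation, combined with the density comparison behind objective perturbation in differential privacy \cite{CMS11}. The link between the Wills functional, covering numbers and local Gaussian widths is due to Mourtada \cite{M23}. The minimax step in Section \ref{sec5} adapts Minty's extension argument for monotone relations \cite{Mi62}. Proximal ideas and random sampling are also combined in \cite{LMV26}. Rounding with variables of small reduced cost, used in Section \ref{sec6}, is familiar from random integer programs \cite{DF89}.

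\subsection{Contribution and organization}

Throughout, $0<\eta<1$. There are four main results.

\begin{itemize}
\item For every Borel set, the expected number of stationary points of \eqref{Jxi} with reconstruction in that set is at most a constant $K_{\eta,\sigma}$ times the probability that the convex $\ell_1^2+\eta\ell_2^2$ reconstruction lies in it (Theorem \ref{dom}). The constant does not depend on $n$, $A$, $y^\delta$ or $\alpha$.

\item With probability $1-\nu$, a point with $\cJ_\xi(x)\le(1+\varepsilon)\min\cJ_\xi$ is found by solving at most
\begin{equation}\label{cost}
\left(e^{\eta/\sigma}\,\frac{n\log(2/\varepsilon)}{(1-\eta)\,\nu}\right)^{C}
\end{equation}
convex programs, where $C$ is an absolute constant (Theorem \ref{main}). Any nonnegative closed convex fidelity term is allowed.

\item The same algorithm globally minimizes every weakly convex function with bounded domain after a random linear perturbation. Its cost has no explicit dependence on the dimension (Theorem \ref{general}).

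\item Under the randomized gap exponential time hypothesis, the factor $e^{C\eta/\sigma}$ is necessary up to the value of $C$ (Theorem \ref{eth}). For $\ell_1-\eta\ell_2$ no polynomial bound holds even at constant $\sigma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{unsquared}).
\end{itemize}

The following observation explains the difference between the two penalties. A stationary point $x\neq0$ of \eqref{J} solves an $\ell_1$ problem with weights proportional to $1-\eta|x_i|/\|x\|_1$. These corrections add up to $\eta$, and a shift of that size in $\ell_1$ changes the Laplace density by a factor of at most $e^{\eta/\sigma}$. For $\ell_1-\eta\ell_2$ the corrections $\eta|x_i|/\|x\|_2$ can add up to $\eta\sqrt n$.

Section \ref{sec2} collects tools, and Section \ref{sec3} treats stationary points. Section \ref{sec4} presents the algorithm and Section \ref{sec5} bounds its cost. Section \ref{sec6} contains the lower bounds.

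\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for $\|\cdot\|_2$, $\one$ for the vector of ones and $g$ for a standard Gaussian vector. The letter $C$ denotes absolute constants that may change from line to line. Since
\begin{equation}\label{posy}
\cR_\eta(x)=\sum_{i\ne j}|x_i||x_j|+(1-\eta)\sum_i x_i^2,
\end{equation}
the penalty is nondecreasing in each $|x_i|$, and $(1-\eta)\|x\|_1^2\le\cR_\eta(x)\le\|x\|_1^2$.

The Gaussian width of a bounded set $K\subset\R^d$ is $\gw(K)=\E\sup_{x\in K}\ip gx$. The next lemma lists Sudakov's minoration, the Sudakov--Fernique comparison, Gaussian concentration and the bound for a Gaussian maximum; see \cite{BLM13}.

\begin{lemma}\label{gauss}
{\rm(a)} If the points of $K$ have mutual distances at least $r$, then $\log|K|\le C\gw(K)^2/r^2$.
{\rm(b)} An $L$-Lipschitz image of $K$ has width at most $L\gw(K)$.
{\rm(c)} If $K$ lies within distance $\rho$ of $c$, then $\Pb(\sup_{x\in K}\ip g{x-c}\ge\gw(K)+t)\le e^{-t^2/(2\rho^2)}$ for $t\ge0$.
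{\rm(d)} The unit $\ell_1$ ball has width at most $\sqrt{2\log 2d}$.
\end{lemma}

\begin{definition}
Let $r>0$ and $B\ge1$. A set is \emph{$(r,B)$-small} if it is a union of at most $e^B$ sets of width at most $r\sqrt B$.
\end{definition}

An $(r,B)$-small set is $(r/t,t^2B)$-small for $t\ge1$. Let $\gamma_\tau$ be the density of $\tau g$. The Wills functional of $K$ is
\[
\cW_\tau(K)=\int\sup_{p\in K}\gamma_\tau(z-p)\,dz,\qquad \cW_\tau(\emptyset)=0 .
\]
We need one direction of the characterization in \cite{M23}, and include a proof.

\begin{lemma}\label{wills}
Let $B\ge1$ and $\tau=r/\sqrt B$. If $\cW_\tau(K)\le e^{2B}$, then $K$ is a union of at most $e^{3B}$ sets of diameter at most $12r$ and width at most $20r\sqrt B$.
\end{lemma}

\begin{proof}
Suppose that $K$ contains $\lfloor e^{3B}\rfloor+1$ points with mutual distances above $6r$. The Gaussian centred at any of them gives its Voronoi cell mass at least $1-e^{3B}e^{-9B/2}>3/4$. Then $\cW_\tau(K)>\frac34e^{3B}>e^{2B}$, a contradiction. So at most $e^{3B}$ balls of radius $6r$ cover $K$. If $K'$ is the part of $K$ in such a ball with centre $p_0$, Jensen's inequality gives
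\[
e^{2B}\ge\E\exp\sup_{p\in K'}\Big(\frac{\ip g{p-p_0}}\tau-\frac{\|p-p_0\|^2}{2\tau^2}\Big)\ge\exp\Big(\frac{\gw(K')}\tau-18B\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{matrix}
Let $\lambda$ be a probability vector and $\Lambda=\diag(\lambda)$.
\begin{itemize}
\item[\rm(a)] $I-2\eta\Lambda+\eta\lambda\lambda^T\succeq(1-\eta)I$.
\item[\rm(b)] If all $\lambda_i>0$, then $\det(I-2\eta\Lambda+\one\lambda^T)\ge2(1-\eta)^2$ and $0<\det(I+2\eta\Lambda+\one\lambda^T)\le2(1-\eta)^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to treat $\eta=1$. Since $(1-\lambda_i)^2\ge\sum_{j\ne i}\lambda_j^2$, the quadratic form at $z$ is at least $\sum_{i<j}(\lambda_jz_i+\lambda_iz_j)^2$.

(b) The two matrices are similar to $M_{\eta}$ and $M_{-\eta}$, where $M_t=I-2t\Lambda+\sqrt\lambda\sqrt\lambda^{\,T}$. We have $M_0\succeq I$, $\det M_0=2$ and $z^TM_1z=\sum_{i<j}(\sqrt{\lambda_j}z_i+\sqrt{\lambda_i}z_j)^2\ge0$. Hence $X=2M_0^{-1/2}\Lambda M_0^{-1/2}$ has eigenvalues in $[0,1]$ and trace at most $2$, and $\det M_t=2\det(I-tX)$. Now use $1-\eta s\ge(1-\eta)^s$ and $1+\eta s\le(1-\eta)^{-s}$ for $s\in[0,1]$.
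\end{proof}

\section{Properties of stationary points}\label{sec3}

In this section either $A$ acts on $\R^n$, or $A$ is a Hilbert--Schmidt operator on $\ell_2$ and $\sigma<1/2$. In the second case $\E\|AD_\xi\|_{\rm HS}^2<\infty$, so $AD_\xi$ is almost surely bounded. A point $x\in\ell_1$ is \emph{stationary} for $\cJ_\xi$ if
\[
\big[(AD_\xi)^*(y^\delta-AD_\xi x)\big]_i\in2\alpha_\xi\big(\|x\|_1-\eta|x_i|\big)\,\partial|x_i|\quad\text{for all }i .
\]
The left-hand side belongs to $\ell_2$, so $x$ has finite support. Put $v=D_\xi x$, $b(v)=A^*(y^\delta-Av)$, $w_i=e^{\xi_i+\xi_0/2}$ and $N=\sum_iw_i|v_i|$. The condition becomes
\begin{equation}\label{stat}
b_i(v)\in2\alpha w_i\big(N-\eta w_i|v_i|\big)\,\partial|v_i|\quad\text{for all }i .
\end{equation}
Let $\Sigma_\xi$ be the set of finitely supported solutions of \eqref{stat}. If $\eta$ is replaced by $-\eta$, the functional is strictly convex and coercive, and there is exactly one solution. We call it $v_\xi^+$.

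We first solve \eqref{stat} for the weights. Fix a finite nonempty support $S$ and a sign pattern on it. After changing the signs of columns of $A$, all signs are positive. Let
\[
\Omega=\{v\in(0,\infty)^S:\ b_i(v)>0\text{ for }i\in S\}.
\]
For $v\in\Omega$, formula \eqref{posy} shows that the function
\[
\psi\mapsto\alpha\cR_\eta\big((e^{\psi_i}v_i)_{i\in S}\big)-\sum_{i\in S}\psi_i\,b_i(v)v_i
\]
is coercive and has a positive definite Hessian. Its unique critical point $\Psi(v)$ depends smoothly on $v$. The equations \eqref{stat} for $i\in S$ say exactly that $v\in\Omega$ and $\log w_S=\Psi(v)$. In the next lemma, $w=e^{\Psi(v)}$, $N$ and $\lambda_i=w_iv_i/N$ are regarded as functions of $v$. Primes denote the same objects for $-\eta$, at the same $v$.

\begin{lemma}\label{jac}
{\bf(Comparison of weights)} Let $k_i=Nw_i/(N'w_i')$. On $\Omega$ we have
\[
k_i\ge1,\qquad\prod_ik_i\le(1-\eta)^{-2},\qquad1\le N/N'\le(1-\eta)^{-1},
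\]
\[
|\det\nabla\Psi|\le(1+17\sqrt\eta)(1-\eta)^{-12}\,|\det\nabla\Psi'| .
\]
\end{lemma}

\begin{proof}
By \eqref{stat}, $Nw_i(1-\eta\lambda_i)=b_i/(2\alpha)=N'w_i'(1+\eta\lambda_i')$. Hence $k_i=(1+\eta\lambda_i')/(1-\eta\lambda_i)$, which gives the first two claims. Multiplying by $v_i$ and summing gives $N^2(1-\eta\|\lambda\|^2)=N'^2(1+\eta\|\lambda'\|^2)$, which gives the third.

Let $\Gamma=A_S^*A_S$ and $W=\diag(w)$. Differentiating \eqref{stat} with respect to $v$, we obtain
\[
-2\alpha NW(I-2\eta\Lambda+\one\lambda^T)\,\nabla\Psi=\Gamma+2\alpha W(\one\one^T-\eta I)W,
\]
and the corresponding identity for $-\eta$. By $k_i\ge1$ and Lemma \ref{matrix}(b), the matrices multiplying $\nabla\Psi$ and $\nabla\Psi'$ contribute at most $(1-\eta)^{-4}$ to the ratio of the Jacobians.

For the right-hand sides we use $N'\le N$ and the inequality $|\det(X_1-X_2)|\le\det(X_1+X_2)$ for $X_1,X_2\succeq0$. Their contribution is at most
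\[
\frac{\det(\tilde\Gamma+kk^T+\eta\diag(k)^2)}{\det(\tilde\Gamma+Z)},\qquad
\tilde\Gamma=\frac{W'^{-1}\Gamma W'^{-1}}{2\alpha}\succeq0,\quad Z=\one\one^T+\eta I .
\]
Write $k=\one+d$. Then $\|d\|\le\prod k_i-1\le2\eta(1-\eta)^{-2}$, and
\[
kk^T+\eta\diag(k)^2\preceq Z+\sqrt\eta\,\one\one^T+2\eta^{-1/2}dd^T+\eta(\diag(k)^2-I).
\]
Adding $X\succeq0$ to a matrix that dominates $Z$ multiplies its determinant by at most $\det(I+X^{1/2}Z^{-1}X^{1/2})$. Since $\one^TZ^{-1}\one\le1$ and $Z^{-1}\preceq I/\eta$, the three added terms contribute at most
\[
1+\sqrt\eta,\qquad1+8\sqrt\eta\,(1-\eta)^{-4},\qquad\prod k_i^2\le(1-\eta)^{-4}.
\]
Their product is at most $(1+17\sqrt\eta)(1-\eta)^{-8}$.
\end{proof}

\begin{theorem}\label{dom}
{\bf(Domination by a convex estimator)} Let $K_{\eta,\sigma}=(1+17\sqrt\eta)(1-\eta)^{-12-4/\sigma}$. For all $A$, $y^\delta$, $\alpha>0$ and every Borel set $V$,
\[
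\E\,|\Sigma_\xi\cap V|\le K_{\eta,\sigma}\,\Pb(v_\xi^+\in V).
\]
\end{theorem}

\begin{proof}
For either sign of $\eta$, the point $0$ is stationary if and only if $A^*y^\delta=0$. There are countably many finite supports and sign patterns, so it suffices to consider one of them and $V\subset\Omega$.

Let $\varphi$ be the density of $(\xi_0,\xi_S)$. Let $q(v,t)$ be the probability that $|b_i(v)|\le2\alpha e^{\xi_i+t}$ for all $i\notin S$. We condition on $\xi_0$, apply the area formula to $v\mapsto\Psi(v)-\frac12\xi_0\one$, and substitute $\xi_0=2t-2\log N$. This gives
\[
\E|\Sigma_\xi\cap V|=2\int_V\int_\R|\det\nabla\Psi|\;\varphi\big(2t-2\log N,\,(\log(Nw_i)-t)_{i\in S}\big)\,q(v,t)\,dt\,dv .
\]
The same integral with primes, and with the same $q$, equals $\Pb(v_\xi^+\in V)$. The two arguments of $\varphi$ are at $\ell_1$ distance
\[
2\log(N/N')+\sum_i\log k_i\le-4\log(1-\eta).
\]
So the densities differ by a factor of at most $(1-\eta)^{-4/\sigma}$. Lemma \ref{jac} compares the Jacobians.
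\end{proof}

\begin{corollary}
We have $\E|\Sigma_\xi|\le K_{\eta,\sigma}$. With probability at least $2-K_{\eta,\sigma}$, the global minimizer is the only stationary point. For every $x^\dagger$ and $p>0$,
\[
\E\max_{v\in\Sigma_\xi}\|v-x^\dagger\|^p\le K_{\eta,\sigma}\,\E\|v_\xi^+-x^\dagger\|^p .
\]
\end{corollary}

\begin{proof}
Take $V$ to be the whole space. A global minimizer exists \cite[Theorem 3.1]{LD25} and is stationary, so Markov's inequality applies to $|\Sigma_\xi|-1$. For the last claim, integrate $\|v-x^\dagger\|^p$ against the two measures in Theorem \ref{dom}.
\end{proof}

Every moment bound for the convex method therefore passes to all stationary points, whichever algorithm finds them. The theorem also limits what non-convexity can achieve. For fixed $\eta$ and $\sigma$, if $v_\xi^+$ reaches a given accuracy with probability tending to zero, then the probability that some stationary point reaches it also tends to zero.

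\begin{proposition}\label{many}
{\bf(Sharpness)} Let $m=\lfloor\eta/(8\sigma)\rfloor\ge1$, $A=[I_m\ I_m]$ and $y^\delta=\one$. For small $\alpha$, the expected number of strict local minimizers of $\cJ_\xi$ is at least $1.4^m$.
\end{proposition}

\begin{proof}
Suppose that $|\xi_i|\le2\sigma$ for $1\le i\le2m$. Let $S$ contain one index $i$ from each pair $i,i'$ of equal columns. For small $\alpha$, the functional is a strictly convex quadratic on positive vectors $v$ supported in $S$. Its minimizer there tends to $\one$ as $\alpha\to0$. Condition \eqref{stat} at $i'$ reads $e^{\xi_i-\xi_{i'}}(1-\eta\lambda_i)\le1$. It holds strictly, because $\eta\lambda_i\ge\eta e^{-4\sigma}/m-o(1)>4\sigma$. So there are $2^m$ strict local minimizers for small $\alpha$. Since $2(1-e^{-2})^2>1.4$, Fatou's lemma gives the claim.
\end{proof}

\section{Proximal method via Gaussian sampling}\label{sec4}

Having few stationary points does not tell us how to find the best one. We now give a method whose cost depends only on how small the sublevel sets are.

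Let $G:\R^n\to\R\cup\{\infty\}$ be proper and lower semi-continuous, with $G+\frac12\|\cdot\|^2$ convex. Assume that $G$ has a minimizer $u^*$, and put $G^*=G(u^*)$. Define
\[
L(r)=\{u:G(u)\le G^*+r^2\},\qquad T(z)=\arg\min_u\{G(u)+\|u-z\|^2\}.
\]
The point $T(z)$ is the proximal point of the convex function $G+\frac12\|\cdot\|^2$ at $2z$. Hence
\begin{equation}\label{firm}
\|T(z)-T(z')\|^2\le2\ip{T(z)-T(z')}{z-z'} .
\end{equation}
We are given $c_0$ and $r_0>0$ such that
\begin{equation}\label{start}
\|c_0-u^*\|\le r_0,\qquad G(c_0)\le G^*+2r_0^2 .
\end{equation}

\begin{algo}\label{alg}
{\bf Initialization}: choose $k_*\ge1$ and $\nu\in(0,1/2]$. Set $M=\lceil18\log(8k_*/\nu)\rceil$, $r_k=2^{-k}r_0$ and $\cC_0=\{c_0\}$.

\noindent{\bf General step}: for $k=0,\dots,k_*-1$, put $r=r_k$ and do the following.
\begin{enumerate}
\item For each $c\in\cC_k$ and $j=1,2,\dots$, draw $jM$ new vectors $g$. Stop at the first $j=j(c)$ for which at least two thirds of them satisfy
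\begin{equation}\label{test}
\ip g{T(c+rg/j)-c}\le jr .
\end{equation}
\item For each $c\in\cC_k$, draw $\lceil9M\exp(10^4j(c)^2)\rceil$ new vectors $g$ and form the candidates $T\big(c+rg/(100j(c))\big)$.
\item Discard the candidates whose value exceeds the least candidate value by more than $r^2/4$. Let $\cC_{k+1}$ be a maximal subset of the others with mutual distances at least $r/4$.
\end{enumerate}
Return a point of $\cC_{k_*}$.
\end{algo}

Let $q_j(c)$ be the probability of \eqref{test}. Since $T$ is Lipschitz, $q_j(c)\to1$ as $j\to\infty$, so Step 1 ends almost surely.

\begin{lemma}\label{progress}
{\bf(Progress)} Let $\|c-u^*\|\le r$, $q_j(c)\ge1/2$ and $\tau=r/(100j)$. With probability at least $\frac19\exp(-10^4j^2)$, the point $u=T(c+\tau g)$ satisfies
\begin{equation}\label{good}
G(u)-G^*+\|u-u^*\|^2\le r^2/16 .
\end{equation}
\end{lemma}

\begin{proof}
We first sample around the unknown point $u^*$. Let $a=T(c+rg/j)$ and $b=T(u^*+\tau g)$, with the same $g$. By \eqref{firm},
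\[
2(r/j-\tau)\ip g{b-a}\le2\ip{a-b}{c-u^*}-\|a-b\|^2\le r^2 .
\]
So $\ip g{b-a}\le jr$. Also $\Pb(\ip g{c-u^*}>r)<1/6$. With probability at least $1/3$ we therefore have $\ip g{b-u^*}\le3jr$. Comparing $b$ with $u^*$ in the definition of $T$ then gives
\[
G(b)-G^*+\|b-u^*\|^2\le2\tau\ip g{b-u^*}\le0.06\,r^2 .
\]
Let $Z$ be the set of $z$ for which $T(z)$ satisfies \eqref{good}. The Cauchy--Schwarz inequality, applied to the ratio of the two Gaussian densities, yields
\[
\tfrac19\le\Pb(u^*+\tau g\in Z)^2\le e^{\|c-u^*\|^2/\tau^2}\,\Pb(c+\tau g\in Z).\qedhere
\]
\end{proof}

\begin{lemma}\label{accept}
{\bf(Acceptance)} Let $L(2r)$ be $(r,B)$-small and $G(c)\le G^*+2r^2$. Then $q_j(c)\ge5/6$ for all $j\ge6\sqrt B$.
\end{lemma}

\begin{proof}
The function $h(u)=G(u)-G^*+\|u-c\|^2$ is convex. The point $a=T(c+rg/j)$ satisfies $h(a)\le h(c)+(2r/j)\ip g{a-c}$. If \eqref{test} fails, there is a point $a'$ between $c$ and $a$ with $\ip g{a'-c}=jr$. By convexity, $h(a')\le h(c)+2r^2\le4r^2$. Thus $a'\in L(2r)$ and $\|a'-c\|\le2r$. Apply Lemma \ref{gauss}(c) to each piece of $L(2r)$, intersected with this ball. We get
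\[
1-q_j(c)\le\exp\big(B-(j-\sqrt B)^2/8\big)\le e^{-2}<1/6.\qedhere
\]
\end{proof}

\begin{theorem}\label{algthm}
{\bf(Global convergence)} Assume \eqref{start}. With probability at least $1-\nu/2$, Algorithm \ref{alg} returns $u$ with $G(u)\le G^*+2\cdot4^{-k_*}r_0^2$. If $L(2r_k)$ is $(r_k,B)$-small for all $k<k_*$, then with probability at least $1-\nu/2$ it does so with at most $k_*Me^{CB}$ evaluations of $T$.
\end{theorem}

\begin{proof}
We maintain two properties: $\cC_k$ contains a point $c$ within $r_k$ of $u^*$, and $G\le G^*+2r_k^2$ on $\cC_k$. They hold for $k=0$. Assume that they hold for $k$.

By Hoeffding's inequality, Step 1 stops at a given $j$ with $q_j(c)<1/2$ with probability at most $e^{-jM/18}$. By Lemma \ref{progress}, some candidate therefore satisfies \eqref{good}, except with probability
\[
\sum_{j\ge1}e^{-jM/18}+e^{-M}\le\frac{3\nu}{8k_*}.
\]
This candidate is not discarded. So $\cC_{k+1}$ has a point within $r/4+r/4=r_{k+1}$ of $u^*$, and $G\le G^*+r^2/16+r^2/4\le G^*+2r_{k+1}^2$ on $\cC_{k+1}$. This proves the first claim.

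Now assume smallness. The points of $\cC_k\subset L(2r_k)$ have mutual distances at least $r_k/2$, so $|\cC_k|\le e^{CB}$ by Lemma \ref{gauss}(a). Let $j_0=\lceil6\sqrt B\rceil$. By Lemma \ref{accept} and Hoeffding's inequality, each $j\ge j_0$ is rejected with probability at most $e^{-jM/18}$, independently. Hence $\Pb(j(c)>(t+1)j_0)\le e^{-2tBM}$ for every integer $t\ge1$. For a large absolute $t$, all $c\in\cC_k$ have $j(c)\le(t+1)j_0$, except with probability $e^{-M}\le\nu/(8k_*)$. In that case the round uses at most $Me^{CB}$ evaluations.
\end{proof}

\section{Complexity under random perturbation}\label{sec5}

\subsection{Sublevel sets of perturbed functions}

Let $\xi\in\R^d$ have a continuous density $\varphi$. For a nonempty compact convex set $Q$, put
\[
\cZ(Q)=\int\sup_{p\in Q}\varphi(\theta+p)\,d\theta\ \ge1 .
\]
For independent Laplace coordinates, $\cZ(Q)\le e^{\rho/\sigma}$ if $Q$ lies in the $\ell_1$ ball of radius $\rho$. For $\xi=\sigma g$ we have $\cZ(Q)=\cW_\sigma(Q)\le e^{\gw(Q)/\sigma}$ by the inequality of McMullen and Vitale \cite{V96}.

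\begin{proposition}\label{key}
{\bf(Fibres of an almost monotone relation)} Let $\chi\in\{0,1\}$ and $r>0$. Let $\cS\subset\R^d\times Q$ be closed, and assume that
\begin{equation}\label{mono}
\ip{p-p'}{\xi-\xi'}\le r^2+\frac\chi{24}\|\xi-\xi'\|_\infty^2\qquad\text{for all }(\xi,p),(\xi',p')\in\cS .
\end{equation}
Let $B\ge1$ satisfy $e^B\ge(2d)^\chi\cZ(Q)$. With probability at least $1-e^{-B/2}$, the fibre $\cS_\xi=\{p:(\xi,p)\in\cS\}$ is a union of at most $e^{3B}$ sets of diameter at most $12r$ and width at most $20r\sqrt B$.
\end{proposition}

\begin{proof}
Fix $\theta\in\R^d$. For $(\xi,p)\in\cS$ write $z=\xi-\theta-p$, and consider the convex function
\[
h_{\xi,p}(q)=2\ip z{p-q}+\tfrac32\|p-q\|^2-\tfrac\chi4\|z\|_\infty^2,\qquad q\in Q .
\]
Take a finitely supported probability measure on $\cS$. Let $\mathbf E$ denote its expectation, and let $\Delta$ denote the difference of two independent samples. At $q=\mathbf Ep$ we have
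\[
\mathbf Eh_{\xi,p}(q)=\mathbf E\ip{\Delta\xi}{\Delta p}-\tfrac14\mathbf E\|\Delta p\|^2-\tfrac\chi4\mathbf E\|z\|_\infty^2\le r^2 .
\]
Here we used \eqref{mono} and $\mathbf E\|\Delta\xi\|_\infty^2\le3\mathbf E\|\Delta p\|^2+6\mathbf E\|z\|_\infty^2$. By the minimax theorem, any finitely many of the compact sets $\{q\in Q:h_{\xi,p}(q)\le r^2\}$ intersect. So all of them have a common point $q=q(\theta)$.

Put $\bar z=\xi-\theta-q=z+p-q$. For all $(\xi,p)\in\cS$,
\[
\|\bar z\|^2-\|z\|^2\le r^2+\tfrac\chi4\|z\|_\infty^2-\tfrac12\|p-q\|^2\le r^2+\tfrac\chi2\|\bar z\|_\infty^2 .
\]
The vector $\bar z$ does not depend on $p$. With $\tau=r/\sqrt B$ we obtain
\[
\sup_{p\in\cS_\xi}\gamma_\tau(\xi-\theta-p)\le e^{B/2}\,\tilde\gamma(\xi-\theta-q),\qquad
\tilde\gamma(z)=\gamma_\tau(z)\exp\frac{\chi\|z\|_\infty^2}{4\tau^2}.
\]
Taking the expectation over $\xi$ gives
\[
\E\sup_{p\in\cS_\xi}\gamma_\tau(\xi-\theta-p)\le e^{B/2}\int\sup_{q\in Q}\varphi(\theta+z+q)\,\tilde\gamma(z)\,dz .
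\]
Moreover $\int\tilde\gamma\le(2d)^\chi$, because $\E e^{\|g\|_\infty^2/4}\le\sqrt2\,d$. Integration over $\theta$ now yields $\E\cW_\tau(\cS_\xi)\le e^{3B/2}$. Markov's inequality and Lemma \ref{wills} finish the proof.
\end{proof}

\begin{theorem}\label{general}
{\bf(Weakly convex functions)} Let $\Phi$ be proper and lower semi-continuous, with $\Phi+\frac\kappa2\|\cdot\|^2$ convex for some $\kappa>0$. Let its domain lie in a compact convex set $X\subset\{x:\|x\|\le R\}$, and let $\varepsilon,\nu\in(0,1/2]$. With probability at least $1-\nu$ over $\xi$ and the samples, Algorithm \ref{alg} minimizes $\Phi+\ip\xi\cdot$ up to the error $\varepsilon\kappa R^2$ with at most
\[
\big(\cZ(\kappa X)\log(2/\varepsilon)/\nu\big)^C
\]
proximal steps.
\end{theorem}

\begin{proof}
Take $G=(\Phi+\ip\xi\cdot)/\kappa$, $c_0=T(0)$, $r_0=2R$ and $k_*=\lceil\log_4(8/\varepsilon)\rceil$. Then \eqref{start} holds. Let $x$ and $x'$ belong to $L(2r_k)$ for $\xi$ and $\xi'$, respectively. Comparing each with the other and adding gives $\ip{x-x'}{\xi-\xi'}\le8\kappa r_k^2$. So the pairs $(\xi,\kappa x)$ form a closed set satisfying \eqref{mono} with $\chi=0$ and $r=3\kappa r_k$. Let $B=\log\cZ(\kappa X)+2\log(2k_*/\nu)$. By Proposition \ref{key}, with probability at least $1-\nu/2$ every $L(2r_k)$ with $k<k_*$ is $(r_k,CB)$-small. Apply Theorem \ref{algthm}.
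\end{proof}

An example is the constrained problem of \cite[Section 5]{LD25}, which minimizes $\frac12\|Ax-y^\delta\|_Y^2-\beta\|x\|^2$ subject to $\|x\|_1\le R$. After a Laplace perturbation of $A^*y^\delta$, it takes $(e^{2\beta R/\sigma}\log(2/\varepsilon)/\nu)^C$ proximal steps in every dimension.

\subsection{Global minimization for $\ell_1^2-\eta\ell_2^2$ regularization}

We return to Laplace variables $\xi\in\R^{n+1}$. Let $f:\R^n\to[0,\infty]$ be proper, convex and lower semi-continuous, and let
\[
\cJ_\xi(x)=f(D_\xi x)+\alpha_\xi\cR_\eta(x).
\]
This includes \eqref{Jxi}, the fidelity terms $\frac1q\|Ax-y^\delta\|_Y^q$ with $q\ge1$, and the constraints $Ax=y$ and $\|Ax-y^\delta\|_Y\le\delta$.

We first remove the signs. Let $F(u)=\min\{f(x):|x_i|\le u_i\text{ for all }i\}$, with $F=\infty$ outside the nonnegative orthant. This function is proper, convex and lower semi-continuous. Put
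\[
N(u)=\sum_iu_i,\qquad H_\xi(u)=F(D_\xi u)+\alpha_\xi\cR_\eta(u),\qquad\beta_\xi=\eta\alpha_\xi .
\]
By \eqref{posy}, $\min H_\xi=\min\cJ_\xi$, and we call this value $H_\xi^*$. It is continuous in $\xi$, since $H_{\xi'}^*\le e^{3\|\xi-\xi'\|_\infty}H_\xi^*$. The function $G=H_\xi/(2\beta_\xi)$ satisfies the assumptions of Section \ref{sec4}. The point $T(z)$ is obtained from the convex program
\begin{equation}\label{sub}
\min_{x,u}\Big\{f(D_\xi x)+\alpha_\xi N(u)^2+\beta_\xi\|u-2z\|^2\ :\ |x_i|\le u_i\text{ for all }i\Big\}.
\end{equation}
Its solution also provides the value $H_\xi(u)$ and a point $x$ with $\cJ_\xi(x)\le H_\xi(u)$.

For $a,b>0$ define
\[
U_\xi(a,b)=\{u:\ H_\xi(u)\le H_\xi^*+a,\ \ b/2\le\alpha_\xi\cR_\eta(u)\le b\}.
\]

\begin{lemma}\label{shell}
{\bf(Near-minimizers)} Let $B\ge\eta/\sigma+\log(4n/(1-\eta))$. For fixed $a$ and $b$, the set $U_\xi(a,b)$ is $(\sqrt{a/\beta_\xi},CB)$-small with probability at least $1-e^{-B/2}$.
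\end{lemma}

\begin{proof}
\emph{Step 1: an almost monotone relation.} Put $P_i(u)=u_i(N(u)-\eta u_i)$ and $\Theta(u)=(\cR_\eta(u),2P(u))\in\R^{n+1}$. For fixed $v=D_\xi u$, only the penalty
\[
\rho(\xi)=\alpha e^{\xi_0}\cR_\eta(D_\xi^{-1}v)
\]
depends on $\xi$. By \eqref{posy}, $\rho$ is a nonnegative combination of the functions $e^{\xi_0+\xi_i+\xi_j}$. Its gradient is $\pi=\alpha_\xi\Theta(u)$, and $\|\pi\|_1=3\rho$. If $t=\|\xi'-\xi\|_\infty\le1/3$, then
\[
\rho(\xi')\le\rho(\xi)+\ip\pi{\xi'-\xi}+9t^2\rho(\xi).
\]
For $u\in U_\xi(a,b)$ this gives $H_{\xi'}^*\le H_\xi^*+a+\ip\pi{\xi'-\xi}+9bt^2$. Adding the same inequality for $u'\in U_{\xi'}(a,b)$, we get
\begin{equation}\label{pimono}
\ip{\pi-\pi'}{\xi-\xi'}\le2a+18bt^2 .
\end{equation}
This also holds for $t>1/3$, since the left-hand side is at most $6bt$.

Let $\mu=\eta/(432b)$. The pairs $(\xi,\mu\pi)$ form a closed set. They satisfy $\|\mu\pi\|_1\le\eta$, and \eqref{mono} holds with $\chi=1$ and with $2a\mu$ in place of $r^2$. From now on put $r=\sqrt{a/\beta_\xi}$ and $m=\sqrt{b/\alpha_\xi}$. Then $\sqrt{2a\mu}/(\mu\alpha_\xi)\le30rm$. By Proposition \ref{key}, with probability at least $1-e^{-B/2}$ the set $U_\xi(a,b)$ splits into at most $e^{3B}$ pieces $U$ with
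\begin{equation}\label{piece}
\operatorname{diam}\Theta(U)\le Crm,\qquad\gw(\Theta(U))\le Crm\sqrt B .
\end{equation}
On each piece $N\ge m/\sqrt2$.

\emph{Step 2: the diameter of a piece.} For $u,u'\in U$ let $N_0=(N(u)+N(u'))/2$ and $\lambda=(u+u')/(2N_0)$. Let $\Delta$ denote differences between $u$ and $u'$. Since $\Theta$ is quadratic,
\[
\Delta\cR_\eta=2N_0\big(\Delta N-\eta\ip\lambda{\Delta u}\big),\qquad
\Delta P-\tfrac12(\Delta\cR_\eta)\lambda=N_0(I-2\eta\Lambda+\eta\lambda\lambda^T)\Delta u .
\]
By Lemma \ref{matrix}(a) and \eqref{piece}, both $\|\Delta u\|$ and $|\Delta N|$ are at most $Cr/(1-\eta)$.

\emph{Step 3: the width after subdivision.} Subdivide $U$ according to the set $S=\{i:u_i>N(u)/4\}$, which has at most three elements. Subdivide further so that $N$ and each $u_i$ with $i\in S$ vary by at most $r/\sqrt n$. By Step 2 this gives at most $(n+1)^3(C\sqrt n/(1-\eta))^4\le e^{CB}$ parts.

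Consider one part, and let $\bar N$ be the supremum of $N$ on it. The function $t\mapsto t(\bar N-\eta t)$ has slope at least $\bar N/2$ on $[0,\bar N/4]$. For $i\notin S$ let $\tilde u_i\in[0,u_i]$ solve $\tilde u_i(\bar N-\eta\tilde u_i)=P_i(u)$, and let $\tilde u_i=0$ for $i\in S$. Then $\tilde u$ is a $(2/\bar N)$-Lipschitz function of $P(u)$. By Lemma \ref{gauss}(b) and \eqref{piece}, the vectors $\tilde u$ form a set of width at most $Cr\sqrt B$.

For $i\notin S$ we also have $u_i-\tilde u_i\le2u_i(\bar N-N(u))/\bar N$, and these numbers sum to at most $2r/\sqrt n$. So $u-\tilde u$ stays within $4r/\sqrt n$ of a fixed vector, which adds at most $4r$ to the width.
\end{proof}

We start from the convex problem. Let $u^0$ minimize $F(D_\xi u)+\alpha_\xi N(u)^2$, and put $s=N(u^0)$ and $E_\xi=\alpha_\xi s^2$. We write $E_0$ for this quantity at $\xi=0$.

\begin{lemma}\label{init}
{\bf(Initialization)} For $u\ge0$,
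\begin{equation}\label{growth}
H_\xi(u)-H_\xi^*\ge\alpha_\xi\big((1-\eta)N(u)^2-2sN(u)\big),\qquad H_\xi^*\ge(1-\eta)E_\xi .
\end{equation}
If $s=0$, then $u^0$ minimizes $H_\xi$. Otherwise \eqref{start} holds with $c_0=u^0$ and $r_0=3s/(1-\eta)$. In that case $E_0>0$ and $|\log(E_\xi/E_0)|\le\log4+3\|\xi\|_\infty$.
\end{lemma}

\begin{proof}
Optimality of $u^0$ gives
\[
F(D_\xi u)\ge F(D_\xi u^0)-2\alpha_\xi s(N(u)-s).
\]
This settles the case $s=0$. Together with $H_\xi^*\le F(D_\xi u^0)+E_\xi$, it also gives the first inequality in \eqref{growth}. The second follows from $H_\xi(u)\ge(1-\eta)(F(D_\xi u)+\alpha_\xi N(u)^2)$.

By \eqref{growth}, $N(u^*)\le2s/(1-\eta)$. Comparing $u^0$ with $u^*$ in the convex problem gives $H_\xi(u^0)\le H_\xi^*+\beta_\xi\|u^*\|^2$. This proves \eqref{start}.

Finally, $-2\alpha_\xi sD_\xi^{-1}\one\in\partial F(D_\xi u^0)$. Monotonicity of $\partial F$, applied to this subgradient and the one at $\xi=0$, gives $E_\xi+E_0\le2e^{3\|\xi\|_\infty/2}\sqrt{E_\xi E_0}$. The last claim follows.
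\end{proof}

The complete method is as follows. Compute $u^0$, and return $x=0$ if $s=0$. Otherwise run Algorithm \ref{alg} with the values of Lemma \ref{init} and
\[
k_*=\Big\lceil\log_4\frac{36}{\varepsilon(1-\eta)^3}\Big\rceil .
\]
Return the point $x$ that \eqref{sub} attaches to the output. The method uses only the perturbed functional. It does not need to know $\xi$ or $\sigma$.

\begin{theorem}\label{main}
{\bf(Polynomial smoothed complexity)} Let $f$ and $\alpha>0$ be arbitrary, and let $\varepsilon,\nu\in(0,1/2]$.
\begin{itemize}
\item[\rm(a)] For every $\xi$, with probability at least $1-\nu$ over its samples, the method returns $x$ with $\cJ_\xi(x)\le(1+\varepsilon)\min\cJ_\xi$.
\item[\rm(b)] With probability at least $1-\nu$ over $\xi$ and the samples, it does so with a number of convex programs bounded by \eqref{cost}.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $s>0$. By Theorem \ref{algthm} and \eqref{growth}, the error in $H_\xi$ is at most
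\[
4\beta_\xi r_0^2\,4^{-k_*}\le\varepsilon(1-\eta)E_\xi\le\varepsilon H_\xi^* .
\]
This proves (a).

For (b), let $\ell=\lceil C(k_*+\log\frac n{(1-\eta)\nu})\rceil$ with $C$ large, and let
\[
B=\frac\eta\sigma+\log\frac{4n}{1-\eta}+2\log\frac{4(2\ell+1)^2}\nu .
\]
With probability at least $1-\nu/2$, two events hold. First, $\|\xi\|_\infty\le\log(8n/\nu)$. Second, the conclusion of Lemma \ref{shell} holds for all the deterministic pairs $a=2^i\eta E_0$, $b=2^jE_0$ with integers $|i|,|j|\le\ell$. Assume both events, and fix $k<k_*$.

We have $\beta_\xi r_k^2=9\cdot4^{-k}\eta E_\xi/(1-\eta)^2$. By Lemma \ref{init}, one of the values $a$ lies in $[8\beta_\xi r_k^2,16\beta_\xi r_k^2]$. Every $u\in L(2r_k)$ then satisfies $H_\xi(u)\le H_\xi^*+a$, and \eqref{growth} gives $N(u)\le11s/(1-\eta)^2$. If $N(u)\ge r_k$, it follows that
\[
4^{-k}E_\xi\le\alpha_\xi\cR_\eta(u)\le121(1-\eta)^{-4}E_\xi .
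\]
So $u\in U_\xi(a,b)$ for one of the $2\ell+1$ values $b$. The points with $N(u)<r_k$ form a set of width at most $r_k\sqrt{2\log2n}$. Hence $L(2r_k)$ is $(r_k,CB)$-small. Theorem \ref{algthm} now bounds the number of programs by $1+k_*Me^{CB}$, which is of the form \eqref{cost}.
\end{proof}

\begin{remark}\label{bits}
{\bf(Finite precision)} For \eqref{Jxi} with rational data, the bound gives polynomial time on a Turing machine whenever $\eta/\sigma=O(\log n)$. Round the factors $e^{\xi_i}$ to polynomially many digits. For the rounded problem, \eqref{pimono} holds with the unrounded $\xi-\xi'$ and the right-hand side $3a+36bt^2$. This changes only the constants. Round also the vectors $g$ and the arguments of $T$. Since $T$ is $2$-Lipschitz and $G\circ T$ is locally Lipschitz, the margins $0.06<1/16$ and $e^{-2}<1/6$ in Lemmas \ref{progress} and \ref{accept} absorb these errors. Each problem \eqref{sub} is then a rational convex quadratic program, which is solvable in polynomial time \cite{KTK80}.
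\end{remark}

\section{Lower bounds}\label{sec6}

Fix a rational $\eta\in(0,1)$. We consider randomized Turing machines that receive rational $A,y^\delta,\alpha,\sigma,\varepsilon$ and can read the digits of the factors $e^{\xi_i}$. Such a machine \emph{solves the perturbed problem} if, with probability at least $2/3$ over $\xi$ and its coins, it returns a point whose value is at most $1+\varepsilon$ times the minimum.

In this section $W=D_\xi^{-1}=\diag(w)$. The penalty $\mathcal P$ is either $\cR_\eta$ or $\|\cdot\|_1-\eta\|\cdot\|_2$.

\begin{lemma}\label{transfer}
Let $Av=y^\delta$ be a solvable rational system of encoding length $\mathsf L$. Let $\|\xi\|_\infty\le\mathsf L$, and let $p^*$ be the minimum of $\mathcal P(Wv)$ over the solutions. There is $\alpha=2^{-\poly(\mathsf L)}$, depending only on $\mathsf L$, with the following property. If $x$ minimizes $\frac12\|AD_\xi x-y^\delta\|^2+\alpha_\xi\mathcal P(x)$ up to a factor $1+\varepsilon\le2$, then $D_\xi x$ is within $2^{-\mathsf L}$ of a solution $v$ with $\mathcal P(Wv)\le(1+\varepsilon)p^*+2^{-\mathsf L}$.
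\end{lemma}

\begin{proof}
Comparison with an optimal solution gives $\mathcal P(x)\le(1+\varepsilon)p^*$ and $\|AD_\xi x-y^\delta\|^2\le4\alpha_\xi p^*$. Let $v$ be the solution nearest to $D_\xi x$. The numbers $p^*$ and $\|x\|_1$, the norm of the pseudoinverse of $A$, and the Lipschitz constant of $\mathcal P(W\cdot)$ near $D_\xi x$ are all at most $2^{\poly(\mathsf L)}$. The claim follows.
\end{proof}

\subsection{Optimality of the exponent}

The randomized gap exponential time hypothesis \cite{D16,MR17} states that there are $c_1,\gamma_0\in(0,1)$ with the following property. No randomized algorithm running in time $O(2^{c_1\ell})$ distinguishes satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment violates more than $\gamma_0\ell$ clauses.

\begin{theorem}\label{eth}
Under this hypothesis there is $c>0$, independent of $\eta$, such that no algorithm solves the perturbed problem \eqref{Jxi} in time $e^{c\eta/\sigma}$ times a polynomial in the input length and $1/\varepsilon$.
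\end{theorem}

\begin{proof}
Introduce pairs of unknowns with $t_j+\bar t_j=1$, one pair for each variable and five for each clause. There are $m\le8\ell$ pairs. In each clause, three of the unknowns $t_{j_1},t_{j_2},t_{j_3}$ are set equal to the literals, and we require $t_{j_1}+t_{j_2}+t_{j_3}=1+t_{j_4}+t_{j_5}$. Suppose that the formula is satisfiable. Then the system has a $0/1$ solution $\bar v$, with $\cR_\eta(\bar v)=R_0:=m^2-\eta m$.

For any solution $v$ put $\zeta=\sum_j\dist(t_j,[0,1])$ and $\Delta=\sum_j\dist(t_j,\{0,1\})$. Then $\|v\|_1=m+2\zeta$, $\|v\|_\infty\le1+\zeta$ and $\|v\|^2\le m-\Delta+3\zeta+2\zeta^2$. Hence
\[
\cR_\eta(v)\ge R_0+\eta\Delta+m\zeta+2\zeta^2 .
\]
Take $\sigma=\gamma_0\eta/(10^5m)$, with $\gamma_0$ rational. By Markov's inequality, $\omega:=\sum_i|w_i-1|\le\gamma_0\eta/480$ with probability at least $0.9$. On this event \eqref{posy} gives
\[
|\cR_\eta(Wv)-\cR_\eta(v)|\le3\|v\|_1\,\omega\|v\|_\infty\le3\omega m+9\omega(m\zeta+2\zeta^2).
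\]
Therefore $\eta\Delta\le\cR_\eta(Wv)-\cR_\eta(W\bar v)+6\omega m$.

Run the algorithm with $\varepsilon=\gamma_0\eta/(400m)$ and with $\alpha$ from Lemma \ref{transfer}. For large $m$ it approximates a solution with $\Delta\le\gamma_0m/40$. Round its variables to $0$ or $1$. A clause is satisfied unless one of its five unknowns is at distance at least $1/5$ from $\{0,1\}$. So at most $5\Delta\le\gamma_0\ell$ clauses are violated. This succeeds with probability above $1/2$, and the assignment can be checked. The running time is $\exp(8\cdot10^5c\,\ell/\gamma_0)\poly(\ell)$, which contradicts the hypothesis for small $c$.
\end{proof}

\begin{remark}\label{hardrem}
With $\xi=0$ and $\varepsilon=\eta/(20m^2)$, the same argument yields a satisfying assignment. So minimizing \eqref{J} is NP-hard. The tails of the perturbation also matter. Suppose that the $\xi_i$ are uniform on a fixed interval, and repeat each column polynomially many times. By \eqref{posy} it is optimal to use only the cheapest copy of each column. Its weight is nearly deterministic, so the problem stays NP-hard.
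\end{remark}

\subsection{Comparison with $\ell_1-\eta\ell_2$ regularization}

\begin{theorem}\label{unsquared}
Fix a rational $\sigma\in(0,1/100]$, and replace $\cR_\eta(x)$ in \eqref{Jxi} by $\|x\|_1-\eta\|x\|_2$. If an algorithm solves this perturbed problem in time polynomial in the input length and $1/\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
We compute a maximum cut of a graph with $m$ edges. The side of a vertex will be the parity of a large integer, which can be changed at almost no cost. Asymptotic statements refer to $m\to\infty$.

\emph{Step 1: a function on a cube.} Make $t=1000m^3$ copies of each edge. Call the vertices and the edge copies \emph{pools}, and let $P$ be their number. Put $M=P^{100}$ and $\theta=M^{-3/4}$. Pool $p$ has $M$ unknowns $a_{p,i}\in[0,1]$, with weights $w_{p,i}$ and sum $N_p$. Another $M$ unknowns are fixed to $1$, and $Q$ is the sum of their squared weights. For a copy $k$ of the edge $\{p,p'\}$, put
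\[
n_k=N_p+N_{p'}-2N_k+1 .
\]
Let $\psi$ be the piecewise linear interpolant of $z^2/4$ at the even integers. Draw independent $u_k$ uniformly from $[0,1]$, and define
\[
H(a)=\sum wa-\eta\Big(Q+\sum w^2a^2\Big)^{1/2}+h(a),\qquad
h(a)=-\sum a+\theta\sum_k\big(\psi(n_k)+u_kn_k\big).
\]
Sums without an index run over all $(p,i)$.

With probability $1-o(1)$ the following properties hold, by Chernoff bounds, union bounds and the Dvoretzky--Kiefer--Wolfowitz inequality.
\begin{itemize}
\item[(i)] The weights are distinct and lie in $[M^{-0.02},M^{0.02}]$, and $Q\ge M/3$.
\item[(ii)] The numbers of weights below any level in any two pools differ by at most $M^{0.6}$.
\item[(iii)] Every interval of length $M^{-0.9}$ in $[1/2,3/2]$ contains a weight of every pool.
\end{itemize}

\emph{Step 2: a decomposition.} The function $G(a)=\sum(w-1)a-\eta(Q+\sum w^2a)^{1/2}$ is convex on the cube. Its partial derivatives are $w-1-\kappa w^2$, with a common $\kappa=\kappa(a)\le M^{-1/2}$. By (i) they increase with $w$. A minimizer of $G$ therefore equals $1$ below a common weight level and $0$ above it. By (ii) it has $|n_k|\le3M^{0.6}$ for all $k$.

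Let $a^0$ minimize $G+\frac\theta4\sum_kn_k^2$ on the cube. Comparison with the minimizer of $G$ gives $\sum_k(n_k^0)^2\le9PM^{1.2}$. By convexity and the optimality of $a^0$,
\[
D(a):=G(a)-G(a^0)+\frac\theta2\sum_kn_k^0(n_k-n_k^0)\ge0
\]
on the cube. The last sum changes all partial derivatives in a pool by the same amount, which is at most $3PM^{-0.15}=o(1)$ in absolute value. So in pool $p$ the partial derivatives of $D$ at $a^0$ change sign at a weight level $l_p=1+o(1)$. The point $a^0$ equals $1$ below this level and $0$ above it.

Let $\phi_k(z)$ be $\theta(\psi(z)+(u_k-n_k^0/2)z)$ minus its minimum. The slopes of $\psi$ are consecutive half-integers. So $\phi_k$ vanishes at an even integer $e_k$ with $|e_k-n_k^0|\le3$. Its slopes at $e_k$ are $-\theta(1-U_k)$ and $\theta U_k$. Given the weights, the $U_k$ are independent and uniform on $[0,1]$. Put $\mu_k=\min(U_k,1-U_k)$. By Chebyshev's inequality, with probability at least $0.99$,
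\begin{equation}\label{avg}
\Big|\sum_{\text{copies $k$ of an edge}}\mu_k-\frac t4\Big|\le\frac t{16m}\quad\text{for every edge.}
\end{equation}
Up to an additive constant,
\begin{equation}\label{decomp}
H(a)=D(a)+\sum_k\phi_k(n_k)+\Pi(a),
\end{equation}
where, by (i),
\[
\Pi(a)=\eta\Big(Q+\sum w^2a\Big)^{1/2}-\eta\Big(Q+\sum w^2a^2\Big)^{1/2}\ge M^{-0.6}\sum a(1-a).
\]

\emph{Step 3: near-minimizers give maximum cuts.} Fix a maximum cut, and let $\mu^*$ be the sum of $\mu_k$ over the copies of its uncut edges. For each vertex $p$ choose an integer $\hat N_p$ within $1$ of $N_p^0$ whose parity gives the side of $p$. For each edge copy $k$ choose an integer $\hat N_k$ so that $n_k=e_k$ if the edge is cut, and $n_k$ is the cheaper of $e_k\pm1$ otherwise. Then $|\hat N_k-N_k^0|\le3$.

Let $\hat a$ be the indicator of the $\hat N_p$ smallest weights in each pool. It differs from $a^0$ in $O(1)$ coordinates per pool. By (iii), their weights are within $O(M^{-0.9})$ of $l_p$. Taylor's formula gives $D(\hat a)=O(PM^{-0.9}+P^2M^{-3/2})=o(\theta)$. So the right-hand side of \eqref{decomp} at $\hat a$ equals $\theta(\mu^*+o(1))$.

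Now let $a$ be a point of the cube with $H(a)\le H(\hat a)+\theta$. All terms in \eqref{decomp} are nonnegative, so $\sum a(1-a)\le P\theta M^{0.6}=P^{-14}$. Hence each $N_p$ is within $2P^{-14}$ of an integer. The parities at the vertices define a cut. For a copy $k$ of an uncut edge, $n_k$ is within $8P^{-14}$ of an odd integer, so $\phi_k(n_k)\ge\theta\mu_k(1-8P^{-14})$. The sum of these $\mu_k$ is therefore at most $\mu^*+3$. By \eqref{avg}, a cut that is not maximum would give at least $\mu^*+3t/16$. So the cut is maximum.

\emph{Step 4: realization by a linear system.} Round the $u_k$ to polynomially many digits. On the cube, $h$ equals a constant plus a sum $\sum_j|\lambda_j(a)|$. Here the $\lambda_j$ are polynomially many affine functions with polynomially bounded rational coefficients. Add to this sum the terms $K(|a_{p,i}|+|1-a_{p,i}|)$, which are constant on the cube. For a polynomially large $K$, the function
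\[
\tilde H(a)=\sum w|a|-\eta\Big(Q+\sum w^2a^2\Big)^{1/2}+\sum_j|\lambda_j(a)|
\]
does not increase when $a$ is projected onto the cube.

For each $j$ introduce $L$ new unknowns, each set equal to $(1-\sigma^2)\lambda_j(a)/L$. Their weights have mean $(1-\sigma^2)^{-1}$ and finite variance. Take $L$ polynomially large. By the inequalities of Chebyshev and Markov, with probability at least $0.99$ the penalty $\|Wv\|_1-\eta\|Wv\|_2$ of the whole solution $v$ is within $\theta/10$ of $\tilde H(a)$ plus a constant. This holds uniformly over $\|a\|_1$ up to any polynomial bound fixed in advance.

The minimum of the penalty is polynomially bounded, independently of $L$. Since $\eta<1$, so is $\|a\|_1$ at near-minimizers. Lemma \ref{transfer} with an inverse polynomial $\varepsilon$ thus yields a point to which Step 3 applies. We find a maximum cut with probability above $1/2$.
\end{proof}

\section{Conclusion}

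After a small random rescaling, $\ell_1^2-\eta\ell_2^2$ regularization has a bounded expected number of stationary points, and all of them inherit the moment bounds of a convex method. Its global minimum can be computed in polynomial time for every finite-dimensional operator and all data, provided $\eta/\sigma=O(\log n)$. The corresponding statement for $\ell_1-\eta\ell_2$ fails unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The squares were introduced in \cite{LD25} to make the concave term differentiable, and they turn out to change the complexity of the problem.

These results have limits. They concern the perturbed functional, whose minimizer need not be close to that of \eqref{J}. The constant in \eqref{cost} is very large, so Algorithm \ref{alg} is not yet a practical solver. Finally, \eqref{cost} remains polynomial for $1-\eta\ge1/\poly(n)$, but the endpoint $\eta=1$ is not covered.

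\begin{thebibliography}{99}\small

\bibitem{BV06} R. Beier and B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006).

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CGO20} M. Carlsson, D. Gerosa and C. Olsson, An unbiased approach to compressed sensing, \emph{Inverse Problems} 36 (2020).

\bibitem{CMS11} K. Chaudhuri, C. Monteleoni and A. D. Sarwate, Differentially private empirical risk minimization, \emph{J. Mach. Learn. Res.} 12 (2011).

\bibitem{CGWY14} X. Chen, D. Ge, Z. Wang and Y. Ye, Complexity of unconstrained $L_2$-$L_p$ minimization, \emph{Math. Program.} 143 (2014).

\bibitem{CC26} D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

\bibitem{DDD04} I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, \emph{Comm. Pure Appl. Math.} 57 (2004).

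\bibitem{DH19} L. Ding and W. Han, $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery, \emph{Inverse Problems} 35 (2019).

\bibitem{D16} I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128 (2016).

\bibitem{DF89} M. E. Dyer and A. M. Frieze, Probabilistic analysis of the multidimensional knapsack problem, \emph{Math. Oper. Res.} 14 (1989).

\bibitem{KN07} J. A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, \emph{Proc. FOCS}, 2007.

\bibitem{KTK80} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, \emph{USSR Comput. Math. Math. Phys.} 20 (1980).

\bibitem{LMV26} G. Lauga, C. Molinari and S. Vaiter, Proximal basin hopping: global optimization with guarantees, arXiv:2605.18364.

\bibitem{LD25} L. Li and L. Ding, $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery, arXiv:2506.11372.

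\bibitem{LS18} Y. Li and Y. Singer, The well tempered Lasso, arXiv:1806.03190.

\bibitem{LW17} P.-L. Loh and M. J. Wainwright, Support recovery without incoherence: a case for nonconvex regularization, \emph{Ann. Statist.} 45 (2017).

\bibitem{MR17} P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, \emph{Proc. ICALP}, 2017.

\bibitem{MB10} N. Meinshausen and P. B\"uhlmann, Stability selection, \emph{J. R. Stat. Soc. Ser. B} 72 (2010).

\bibitem{Mi62} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962).

\bibitem{M23} J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

\bibitem{OY24} Y. Ouyang and K. Yates, On the hardness of the $L_1-L_2$ regularization problem, arXiv:2411.03216.

\bibitem{ST04} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).

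\bibitem{V96} R. A. Vitale, The Wills functional and Gaussian processes, \emph{Ann. Probab.} 24 (1996).

\bibitem{YLHX15} P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, \emph{SIAM J. Sci. Comput.} 37 (2015).

\bibitem{YH26} L. Yu and N. Huang, Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization, arXiv:2606.05674.

\end{thebibliography}

\end{document}
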